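# ATTAINABLE INFORMATION IN ADDITIVE PARTIAL LINEAR MODELS WITH ROUGH COMPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The information for the linear coefficients of an additive partial linear model is a sum of two matrices. One comes from the variation of the linear covariates about their conditional mean, and the other from the non-additive part of that mean. We show that either can be lost while the other remains fully usable. Let the $K\ge2$ additive components, the conditional mean, and the design density have Hölder smoothness $p>0$, $q>0$, and $\gamma\ge0$. Assume bounded, nondegenerate covariates and normal errors. Apart from the cases of equality, the first matrix is usable exactly when $p+\min(q,\gamma+q/K)>1/2$, and the second exactly when $p+\gamma>1/2$. If the usable sum is nonsingular, it determines the exact local asymptotic minimax variance, and an explicit estimator attains this variance. If neither part is usable, uniform root-$n$ estimation is impossible. Thus, on an open set of smoothness indices, the root-$n$ rate is uniformly attainable but the semiparametric efficiency bound is not.

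*Key words and phrases:* Efficiency bound, Hölder class, instrumental variable, local asymptotic minimax risk, SCAD.

## 1. Introduction

In an additive partial linear model (APLM), the response depends linearly on a vector $\boldsymbol X$ and additively on the coordinates of a vector $\boldsymbol Z$. Liu, Wang, and Liang (2011) fitted this model by polynomial splines and proved asymptotic normality for the linear coefficients. With constant error variance, their limiting covariance is $\sigma^2\mathbf D^{-1}$, where $\mathbf D=E\{\mathrm{Var}(\boldsymbol X|\boldsymbol Z)\}$. This formula rests on their Condition (C5), which says that $\Gamma(\boldsymbol z)=E(\boldsymbol X|\boldsymbol Z=\boldsymbol z)$ is itself additive. Without (C5), the efficiency bound is $\sigma^2(\mathbf D+\boldsymbol\Delta)^{-1}$, where $\boldsymbol\Delta$ is the covariance of the non-additive part of $\Gamma$. Li (2000) and Yu, Mammen, and Park (2011) attained that bound for sufficiently smooth functions.

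We ask whether the matrix $\mathbf D$ that (C5) keeps and the matrix $\boldsymbol\Delta$ that it removes are equally accessible. To use $\mathbf D$, one must center $\boldsymbol X$ at $\Gamma(\boldsymbol Z)$. To use $\boldsymbol\Delta$, one treats an interaction in $\boldsymbol Z$ as an instrument, a familiar device in econometrics. The instrument must be made orthogonal to additive functions, and this involves the density of $\boldsymbol Z$. The two tasks thus depend on different nuisance functions.

It has been known since Ritov and Bickel (1990) that information bounds need not be attainable. For partial linear models, Donald and Newey (1994) obtained root-$n$ normality when two approximation indices sum to more than $1/2$. Robins et al. (2009) and Bradic et al. (2019) gave converses of this type. For related doubly robust functionals, Liu et al. (2017) obtained efficiency above the threshold with no smoothness of the design density. Recent work, such as Aronow and Lopatto (2026) and Gu (2026), sharpens the rates that are slower than root-$n$. In this literature the rate and the efficiency are typically lost together. Root-$n$ estimators with inflated variance do appear in Robins and Ritov (1997), where a regression function cannot be estimated uniformly consistently, and in Cattaneo, Jansson, and Newey (2018), for a particular series estimator.

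We prove that in the APLM each of $\mathbf D$ and $\boldsymbol\Delta$ has its own smoothness threshold, and we find the exact minimax variance when only one threshold is met. To our knowledge, neither these variances nor the dependence of the first threshold on the number of components has been obtained before.

Section 2 gives the estimator, the lower bounds, and a consequence for variable selection. Section 3 works through an example, and Section 4 lists what remains open. The assumptions and proofs are collected in the Appendix.

## 2. Estimation and Information Bounds

Let $(\boldsymbol X_i,\boldsymbol Z_i,Y_i)$, $i=1,\ldots,n$, be independent observations from

$$Y=\boldsymbol X^{\mathrm T}\boldsymbol\beta+g(\boldsymbol Z)+\varepsilon,\qquad g(\boldsymbol z)=\sum_{k=1}^Kg_k(z_k),\qquad E(\varepsilon|\boldsymbol X,\boldsymbol Z)=0.\tag{2.1}$$

Here $\boldsymbol X\in R^d$, $\boldsymbol Z$ has density $f$ on $[0,1]^K$, and $d\ge1$ and $K\ge2$ are fixed. The intercept is absorbed in $g$.

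Write $\mathcal P$ for the class of laws satisfying (A1)–(A5) in the Appendix. In brief, $g_k$, $\Gamma$, and $f$ lie in Hölder balls of smoothness $p>0$, $q>0$, and $\gamma\ge0$. The vector $\boldsymbol X$ and the conditional fourth moment of $\varepsilon$ are bounded, and $f$ and $\mathrm{Var}(\boldsymbol X|\boldsymbol Z)$ are bounded below. The value $\gamma=0$ imposes no smoothness on $f$, as in Liu, Wang, and Liang (2011).

### 2.1. The two parts of the information

Let $\Pi$ be the projection onto additive functions in $L_2(f)$. With $\widetilde{\boldsymbol X}=\boldsymbol X-\Gamma(\boldsymbol Z)$ and $\mathbf Q^{\otimes2}=\mathbf Q\mathbf Q^{\mathrm T}$, put

$$\mathbf D=E(\widetilde{\boldsymbol X}^{\otimes2}),\qquad\boldsymbol\Delta=E\{(\Gamma-\Pi\Gamma)(\boldsymbol Z)^{\otimes2}\}.$$

Define

$$\kappa_1=p+\min\Big(q,\ \gamma+\frac qK\Big),\qquad\kappa_2=p+\gamma.\tag{2.2}$$

We assume throughout that neither index equals $1/2$. Let $\delta_j=1$ if $\kappa_j>1/2$ and $\delta_j=0$ otherwise. The *attainable information* is

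$$\mathbf I_*=\delta_1\mathbf D+\delta_2\boldsymbol\Delta=E(\boldsymbol w^{\otimes2}),\qquad\boldsymbol w=\delta_1\widetilde{\boldsymbol X}+\delta_2(\Gamma-\Pi\Gamma)(\boldsymbol Z).\tag{2.3}$$

### 2.2. Spline approximation and the estimator

Let $L=\lceil(n/\log^7n)^{1/K}\rceil$ and $J=L^K$. Divide $[0,1]$ into $J$ equal intervals, and write $z\sim z'$ if $z$ and $z'$ lie in the same one. Let $\mathcal G_n$ be the space of additive splines of degree zero on these intervals, and let $\Pi_n$ be the projection onto $\mathcal G_n$ in $L_2(f)$. The reproducing kernel of $\mathcal G_n$ under Lebesgue measure is

$$\mathcal K(\boldsymbol z,\boldsymbol z')=1+\sum_{k=1}^K\{J\,I(z_k\sim z_k')-1\}.$$

Set aside two auxiliary samples, each of size $n_1=\lfloor n/\log n\rfloor$. The other $n_0$ observations form the main sample. Given a response $V$ in an auxiliary sample, run the least mean squares recursion of Widrow and Hoff (1960):

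$$m_0=0,\qquad m_i=m_{i-1}+\eta\{V_i-m_{i-1}(\boldsymbol Z_i)\}\mathcal K(\boldsymbol Z_i,\cdot),\qquad\eta=\frac{\log^3n}{n}.\tag{2.4}$$

Its output $m_{n_1}$ is almost unbiased for $\Pi_nE(V|\boldsymbol Z)$, even with nearly $n$ knots.

From the first auxiliary sample, compute the outputs $\widehat m_Y$ and $\widehat{\boldsymbol m}_X$ for $Y$ and the coordinates of $\boldsymbol X$. From the second, compute another output $\check{\boldsymbol m}_X$. Also from the second, compute $\widehat\Gamma$ by least squares, fitting a polynomial of degree $\lceil q\rceil-1$ to $\boldsymbol X$ in each of the $J$ boxes of side $1/L$ in $[0,1]^K$. Undersmoothing on separate subsamples follows Newey and Robins (2018). Put

$$\widehat{\boldsymbol w}=\delta_1\{\boldsymbol X-\widehat\Gamma(\boldsymbol Z)\}+\delta_2\{\widehat\Gamma(\boldsymbol Z)-\check{\boldsymbol m}_X(\boldsymbol Z)\}.$$

With sums over the main sample, the estimator is

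$$\widehat{\boldsymbol\beta}=\Big[\sum_i\widehat{\boldsymbol w}_i\{\boldsymbol X_i-\widehat{\boldsymbol m}_X(\boldsymbol Z_i)\}^{\mathrm T}\Big]^{-1}\sum_i\widehat{\boldsymbol w}_i\{Y_i-\widehat m_Y(\boldsymbol Z_i)\}.\tag{2.5}$$

Any fit with a singular matrix is set to zero.

Define $\boldsymbol w_n$ as in (2.3) with $\Pi_n$ in place of $\Pi$, and let $\mathbf I_n=E(\boldsymbol w_n^{\otimes2})$. Then $\mathbf I_n\succeq\mathbf I_*$.

**Theorem 1.** *Fix $c_0>0$. Uniformly over the laws in $\mathcal P$ for which the smallest eigenvalue of $\mathbf I_*$ is at least $c_0$,*

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\mathbf I_n^{-1}n^{-1/2}\sum_{i=1}^n\boldsymbol w_{ni}\varepsilon_i+o_P(1).$$

*At each such law, the limit is $N\{\mathbf 0,\mathbf I_*^{-1}E(\varepsilon^2\boldsymbol w^{\otimes2})\mathbf I_*^{-1}\}$. If $E(\varepsilon^2|\boldsymbol X,\boldsymbol Z)=\sigma^2$, this is $N(\mathbf 0,\sigma^2\mathbf I_*^{-1})$.*

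### 2.3. Lower bounds

Call $P_0$ *interior* if it satisfies (A1)–(A5) with a strictly smaller constant and its error is $N(0,\sigma^2)$, $\sigma>0$, independent of the covariates. For $\rho>0$, let $\mathcal P_\rho$ consist of the laws in $\mathcal P$ that have this same independent error and satisfy the following:

(i) $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\rho$ and $\|g-g_0\|_\infty\le\rho$;

(ii) the law of $(\boldsymbol X,\boldsymbol Z)$ has a density between $1-\rho$ and $1+\rho$ relative to its law under $P_0$.

For $\boldsymbol\alpha\ne\mathbf 0$, the local minimax risk is

$$R_n(\rho,M)=\inf_{\widetilde{\boldsymbol\beta}}\sup_{P\in\mathcal P_\rho}E_P\min\big[n\{\boldsymbol\alpha^{\mathrm T}(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)\}^2,M\big],$$

where the infimum is over all estimators.

**Theorem 2.** *Let $P_0$ be interior, and evaluate $\mathbf I_*$ at $P_0$.*

(I) *If $\mathbf I_*$ is nonsingular, then*

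$$\lim_{\rho\downarrow0}\lim_{M\to\infty}\liminf_{n\to\infty}R_n(\rho,M)=\lim_{\rho\downarrow0}\lim_{M\to\infty}\limsup_{n\to\infty}R_n(\rho,M)=\sigma^2\boldsymbol\alpha^{\mathrm T}\mathbf I_*^{-1}\boldsymbol\alpha,$$

*and $\widehat{\boldsymbol\beta}$ attains this value.*

(II) *If $\boldsymbol\alpha$ is outside the range of $\mathbf I_*$, then for no $\rho>0$ is there an estimator of $\boldsymbol\alpha^{\mathrm T}\boldsymbol\beta$ that is root-$n$ consistent uniformly on $\mathcal P_\rho$. In particular, this holds for every $\boldsymbol\alpha\neq\mathbf 0$ when $\delta_1=\delta_2=0$.*

The proof starts from an idea in Robins et al. (2009): the product of two rapidly oscillating perturbations can imitate a change in a parameter. We vary the correlation between the two perturbations so as to imitate a whole family of local shifts, which gives exact constants. Pairing $g_1$ with $\Gamma$ hides the variation behind $\mathbf D$, and pairing $g_1$ with $f$ hides the variation behind $\boldsymbol\Delta$. The term $\gamma+q/K$ comes from perturbing all three functions at once.

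For rougher classes, efficiency at even a single law destroys uniform root-$n$ consistency. Call $\widetilde{\boldsymbol\beta}$ *efficient at $P_0$* if, under $P_0$,

$$\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)=(\mathbf D+\boldsymbol\Delta)^{-1}n^{-1/2}\sum_{i=1}^n\{\boldsymbol X_i-\Pi\Gamma(\boldsymbol Z_i)\}\varepsilon_i+o_P(1).$$

**Theorem 3.** *Let $P_0$ be interior and $p<1/4$. Suppose either that $q<1/4$, or that $\gamma<1/4$ and $\boldsymbol\Delta\ne\mathbf 0$ at $P_0$. If $\widetilde{\boldsymbol\beta}$ is efficient at $P_0$, then for all $\rho,M>0$,*

$$\sup_{P\in\mathcal P_\rho}P(\sqrt n\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|>M)\to1.$$

### 2.4. Variable selection

The same matrix governs the oracle variance. Let $\boldsymbol\beta=(\boldsymbol\beta_1^{\mathrm T},\boldsymbol\beta_2^{\mathrm T})^{\mathrm T}$, where $\boldsymbol\beta_1$ has no zero entries and $\boldsymbol\beta_2=\mathbf 0$. Put $\widehat{\mathbf I}=n_0^{-1}\sum_i\widehat{\boldsymbol w}_i^{\otimes2}$. Following the quadratic approximation of Wang and Leng (2007), consider

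$$\frac12(\boldsymbol b-\widehat{\boldsymbol\beta})^{\mathrm T}\widehat{\mathbf I}(\boldsymbol b-\widehat{\boldsymbol\beta})+\sum_{j=1}^dp_{\lambda_n}(|b_j|),\tag{2.6}$$

where $p_\lambda$ is the SCAD penalty of Fan and Li (2001).

**Corollary 1.** *Fix a law in $\mathcal P$ with nonsingular $\mathbf I_*$ and constant error variance $\sigma^2$. If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then with probability tending to one (2.6) has a local minimizer with $\widehat{\boldsymbol b}_2=\mathbf 0$, and*

$$\sqrt n(\widehat{\boldsymbol b}_1-\boldsymbol\beta_1)\to N\{\mathbf 0,\sigma^2(\mathbf I_{*,11})^{-1}\}.$$

*At an interior law, this is the local minimax covariance, in the sense of Theorem 2, for the submodel $\boldsymbol\beta_2=\mathbf 0$.*

## 3. An Example

Let $K=2$, let $\boldsymbol Z$ be uniform, and take $g_0=0$ and normal errors. Let $X=\pm1$ with

$$\Gamma(\boldsymbol z)=\tfrac34(2z_1-1)(2z_2-1).$$

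Then $\Pi\Gamma=0$, $\mathbf D=15/16$, and $\boldsymbol\Delta=1/16$, so the classical bound is $\sigma^2$. This law is interior to every sufficiently large class $\mathcal P$. Table 1 evaluates Theorem 2 for four such classes.

Table 1. Exact local minimax variance at the same law, with $p=0.2$.

| $q$ | $\gamma$ | $\kappa_1$ | $\kappa_2$ | $\mathbf I_*$ | Minimax variance |
|---|---|---|---|---|---|
| 1 | 1 | 1.2 | 1.2 | $\mathbf D+\boldsymbol\Delta$ | $\sigma^2$ |
| 1 | 0 | 0.7 | 0.2 | $\mathbf D$ | $16\sigma^2/15$ |
| 0.2 | 1 | 0.4 | 1.2 | $\boldsymbol\Delta$ | $16\sigma^2$ |
| 0.5 | 0 | 0.45 | 0.2 | $0$ | no root-$n$ rate |

In the second row, the variance formula $\sigma^2\mathbf D^{-1}$ of Liu, Wang, and Liang (2011) is optimal although (C5) fails. In the third row, root-$n$ estimation is possible only because (C5) fails. Theorem 3 applies to both rows.

In the last row $p+q>1/2$. This would suffice for root-$n$ estimation in a model that imposed (C5); see the end of Section A.3. When $f$ is only bounded above and below, dropping (C5) therefore raises the requirement to $p+q/K>1/2$.

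## 4. Discussion

The two summands of the information in an APLM have separate thresholds, and neither threshold implies the other. Information is lost only when $p<1/2$, so there is no conflict with the theory for smooth components. Because $p$ and $q$ are positive, $g$ and $\Gamma$ lie in compact classes throughout. The loss comes from an unavoidable bias and is present however small the neighborhood.

We have not treated the critical cases $\kappa_j=1/2$, or determined the rate when $\mathbf I_*=\mathbf 0$. The estimator uses $\delta_1$, $\delta_2$, and $\lceil q\rceil$, and its logarithmic tuning constants were chosen for the proofs. Theorem 3 rules out adaptation in part of the parameter range, and we do not know whether its restriction to indices below $1/4$ is necessary.

## Appendix

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(f)$, and $(\cdot,\cdot)$ for the Lebesgue inner product. The two norms are equivalent by (A2). Vector functions are treated coordinatewise. Constants $C$ do not depend on $n$, which is taken to be large. In Lemmas A.1–A.3 and Section A.3, all bounds are uniform over $\mathcal P$.

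Put $p'=\min(p,1)$, and define $q'$ and $\gamma'$ likewise. Let $Q$ denote Lebesgue averaging over the cubes of side $1/J$ in $[0,1]^K$. Each box of side $1/L$ is a union of such cubes.

### A.1. Assumptions

Let $s=r+\nu$, with $r\ge0$ an integer and $0<\nu\le1$. The norm $\|\phi\|_{(s)}$ is the sum of the supremum norms of the derivatives of order at most $r$ and the $\nu$-Hölder constants of those of order $r$. Put $\|\phi\|_{(0)}=\|\phi\|_\infty$. Fix $B>1$.

(A1) $\|g_k\|_{(p)}\le B$ for $k=1,\ldots,K$.

(A2) $f\ge1/B$ and $\|f\|_{(\gamma)}\le B$.

(A3) $\|\boldsymbol X\|\le B$, and the eigenvalues of $\mathrm{Var}(\boldsymbol X|\boldsymbol Z)$ are at least $1/B$.

(A4) Each coordinate of $\Gamma$ has $\|\cdot\|_{(q)}$ norm at most $B$.

(A5) Model (2.1) holds, and $E(\varepsilon^4|\boldsymbol X,\boldsymbol Z)\le B$.

### A.2. Technical lemmas

**Lemma A.1.** *Suppose $E(V^2|\boldsymbol Z)\le C$. Let $m^*=\Pi_nE(V|\boldsymbol Z)$, and let $\widehat m$ be the output of (2.4). Then $\|m^*\|_\infty\le C$ and, for every $\phi\in L_2(f)$,*

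$$E\langle\phi,\widehat m-m^*\rangle^2\le C\eta\|\Pi_n\phi\|_2^2,\qquad\sup_{\boldsymbol z}E\{\widehat m(\boldsymbol z)-m^*(\boldsymbol z)\}^2\le C\eta J.$$

**Proof.** Define $A\phi=E\{\phi(\boldsymbol Z)\mathcal K(\boldsymbol Z,\cdot)\}$ on $\mathcal G_n$. Since $(A\phi,\phi')=\langle\phi,\phi'\rangle$, the operator $A$ is self-adjoint for $(\cdot,\cdot)$, with spectrum in $[1/B,B]$. Also $E\{V\mathcal K(\boldsymbol Z,\cdot)\}=Am^*$. Hence $\bar m_i=Em_i$ satisfies

$$\bar m_i-m^*=-(\mathrm{Id}-\eta A)^im^*.\tag{A.1}$$

In particular $\|\bar m_i\|_2\le C$.

We next bound $\bar m_i$ uniformly. Decompose it into a constant and components $\bar m_{ik}$ with Lebesgue mean zero. By (2.4), $\eta^{-1}(\bar m_{i+1,k}-\bar m_{ik})(z_k)$ equals

$$JE[\{V-\bar m_i(\boldsymbol Z)\}I(Z_k\sim z_k)]-E\{V-\bar m_i(\boldsymbol Z)\}.$$

The function $\bar m_i-\bar m_{ik}$ does not depend on the $k$th coordinate, so its contribution to the first term is at most $C\|\bar m_i\|_2$ in absolute value. Therefore

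$$\bar m_{i+1,k}(z_k)=\{1-\eta JP(Z_k\sim z_k)\}\bar m_{ik}(z_k)+O(\eta).$$

As $JP(Z_k\sim z_k)\in[1/B,B]$, we get $\sup_{i\ge0}\|\bar m_i\|_\infty\le C$. Letting $i\to\infty$ in this deterministic recursion gives $\|m^*\|_\infty\le C$.

Now write $m_i-\bar m_i=\eta\sum_{j\le i}(\mathrm{Id}-\eta A)^{i-j}\nu_j$, where

$$\nu_j=\{V_j-m_{j-1}(\boldsymbol Z_j)\}\mathcal K(\boldsymbol Z_j,\cdot)-A(m^*-m_{j-1})$$

are martingale differences. Put $s_j=\sup_{\boldsymbol z}Em_j^2(\boldsymbol z)$. For $\phi\in\mathcal G_n$, the reproducing property gives $E(\phi,\nu_j)^2\le C(1+s_{j-1})(\phi,\phi)$. Summing a geometric series,

$$\mathrm{Var}\{(\phi,m_i)\}\le C\eta\big(1+\max_{j<i}s_j\big)(\phi,\phi).$$

The function $\phi=\mathcal K(\boldsymbol z,\cdot)$ has $(\phi,\phi)\le KJ$, so $s_i\le C+C\eta J(1+\max_{j<i}s_j)$. Since $\eta J\to0$, induction gives $s_i\le C$.

By (A.1), the squared norm of the bias at $i=n_1$ is at most $Ce^{-2\eta n_1/B}\le\eta$. Thus $E(\phi,\widehat m-m^*)^2\le C\eta(\phi,\phi)$ for $\phi\in\mathcal G_n$, and by projection for all square integrable $\phi$. Apply this to $f\,\Pi_n\phi$ and to $\mathcal K(\boldsymbol z,\cdot)$. ∎

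**Lemma A.2.** *Let $r=g-\Pi_ng$. Then $\|r\|_2\le CJ^{-p'}$ and, for every $u\in L_2(f)$,*

$$|\langle u,r\rangle|\le CJ^{-p'}\big(\|u-Qu\|_2+J^{-\gamma'}\|u\|_2\big).$$

**Proof.** The operator $Q$ maps additive functions into $\mathcal G_n$, so $\|r\|_2\le\|g-Qg\|_2\le CJ^{-p'}$.

Let $\phi$ be the projection of $Qu$ onto $\mathcal G_n$ in $L_2(Qf)$. The function $(Qu-\phi)Qf$ is constant on cubes and Lebesgue orthogonal to $\mathcal G_n$. Its integral against $r$ equals its integral against $Qr\in\mathcal G_n$, which is zero. Also $\langle\phi,r\rangle=0$. Hence

$$\langle u,r\rangle=\int(u-Qu)rf+\int(Qu-\phi)r(f-Qf).$$

The result follows from $\|f-Qf\|_\infty\le CJ^{-\gamma'}$ and $\|Qu-\phi\|_2\le C\|u\|_2$. ∎

**Lemma A.3.** *Condition on the $\boldsymbol Z_i$ of the second auxiliary sample, and write $\widehat\Gamma=\bar\Gamma+N$, where $\bar\Gamma$ is the conditional mean. With probability tending to one,*

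$$\|\Gamma-\bar\Gamma\|_\infty\le CJ^{-q/K},\qquad\|\bar\Gamma-Q\bar\Gamma\|_\infty\le C/J,$$

*and, conditionally, $E\|N\|_2^2\le CJ/n_1$ and $E\langle\phi,N\rangle^2\le C\|\phi\|_2^2/n_1$ for every $\phi$.*

**Proof.** Choose a Lebesgue orthonormal polynomial basis in each box. Its elements are bounded by $C\sqrt J$. The empirical Gram matrix has $J$ diagonal blocks of fixed size, and each entry averages $n_1$ terms with size and variance at most $CJ$. Since $n_1/J\asymp\log^6n$, Bernstein's inequality and a union bound place all its eigenvalues in $[1/(2B),2B]$ with probability tending to one.

On this event, the coefficient vector of $N$ has conditional covariance of norm at most $C/n_1$. This gives the two bounds on $N$.

In each box, $\Gamma$ is a Taylor polynomial plus a remainder of size $O(L^{-q})$. The eigenvalue bounds and the equivalence of norms on polynomials show that the least squares fit to the remainder is $O(L^{-q})$, with gradient $O(L^{1-q})$. This proves the first bound. Within each box, $\bar\Gamma$ is constant if $q\le1$ and has bounded gradient if $q>1$. This proves the second. ∎

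**Construction of the priors.** Fix an interior $P_0$, a vector $\boldsymbol v$, and numbers $T,\tau>0$. All centering is now under $P_0$. Put

$$R=\frac{Y-\boldsymbol X^{\mathrm T}\boldsymbol\beta_0-g_0(\boldsymbol Z)}\sigma,\qquad\xi=\boldsymbol v^{\mathrm T}\widetilde{\boldsymbol X},\qquad h=\boldsymbol v^{\mathrm T}\Gamma_0,\qquad\mathbf S(\boldsymbol z)=\mathrm{Var}_0(\boldsymbol X|\boldsymbol Z=\boldsymbol z).$$

For a bounded function $\phi$, extended by zero, let $[\phi]_n$ be its convolution with a smooth, compactly supported probability kernel of bandwidth $1/\log n$. The variable

$$\xi_n=\widetilde{\boldsymbol X}^{\mathrm T}\mathbf S(\boldsymbol Z)^{-1}[\mathbf S]_n(\boldsymbol Z)\boldsymbol v$$

is bounded and converges to $\xi$ in $L_2(P_0)$. It satisfies $E_0(\xi_n|\boldsymbol Z)=0$ and $E_0(\boldsymbol X\xi_n|\boldsymbol Z)=[\mathbf S]_n\boldsymbol v$.

For the lower bounds, redefine $L=\lceil n^{(1+\tau)/K}\rceil$ and $J=L^K$. Partition $[0,1]^K$ in two ways: into $J$ equal *slabs* according to $z_1$, and into $J$ *boxes* of side $1/L$. Let $j(\boldsymbol z)$ and $l(\boldsymbol z)$ index the slab and box containing $\boldsymbol z$. Obtain $\boldsymbol z^\flat$ from $\boldsymbol z$ by moving $z_1$ to the midpoint of its slab. This leaves the box unchanged.

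Choose a smooth, odd, 1-periodic function $\psi=\psi_n$ that vanishes near the integers. Require $|\psi|\le1$, $\int_0^1\psi^2\to1$, and $\|\psi^{(r)}\|_\infty=O(\log^rn)$ for each $r$. Put $\chi(\boldsymbol z)=\prod_k\psi(Lz_k)$.

Let $(\omega_j,\omega_j')$ be independent pairs of symmetric signs with $E\omega_j\omega_j'=\theta$. Let $\zeta_l$ be further independent symmetric signs. Define

$$W=\omega_{j(\boldsymbol z)}\psi(Jz_1),\qquad W'=\omega'_{j(\boldsymbol z)}\psi(Jz_1),\qquad H=\zeta_{l(\boldsymbol z)}\chi(\boldsymbol z).$$

Given the signs, positive amplitudes $a,b,c$, and a bounded function $e(\boldsymbol x,\boldsymbol z)$, generate each observation as follows:

(i) $\boldsymbol Z$ has density $f_0(\boldsymbol z)+cW'(\boldsymbol z)F(\boldsymbol z^\flat)$;

(ii) given $\boldsymbol Z$, the law of $\boldsymbol X$ has density $1+G(\boldsymbol Z)\xi_n$ relative to that under $P_0$;

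(iii) given $(\boldsymbol X,\boldsymbol Z)$, $R$ is $N(\mu,1)$ with $\mu=aW+n^{-1/2}e$.

We use two choices of $F$ and $G$, each with a target function $u$.

*Construction A.* Here $b=1$, $\theta\in[-1,1]$, $\iota_1,\iota_2\in\{0,1\}$, and

$$F=\iota_2[f_0h]_n,\qquad G=\iota_1cW',\qquad u=\iota_1\xi+\iota_2h.$$

*Construction B.* Here $b\to0$, $\theta\in\{-1,1\}$, and

$$F=H[f_0]_n+b[f_0h]_n,\qquad G=bH,\qquad u=\xi+h.$$

In both, we require

$$a\to0,\qquad c\to0,\qquad abc=Tn^{-1/2}.\tag{A.2}$$

The perturbation in (i) integrates to zero in $z_1$ over each slab, so (i)–(iii) define a probability law. Let $\bar P_{\theta,e}$ be the law of the sample after averaging over the signs.

The changes in $g_1$, $f$, and $\Gamma$ due to the signs are $\sigma aW$, $cW'F(\boldsymbol z^\flat)$, and $G[\mathbf S]_n\boldsymbol v$. They are smooth because $\psi$ vanishes near the integers. Each differentiation costs a factor $O(J\log n)$, or $O(L\log n)$ for $bH[\mathbf S]_n\boldsymbol v$. Up to powers of $\log n$, their Hölder norms are therefore bounded by

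$$aJ^p,\ \ \iota_2cJ^\gamma,\ \ \iota_1cJ^q\quad\text{in A};\qquad aJ^p,\ \ cJ^\gamma,\ \ bJ^{q/K}\quad\text{in B}.\tag{A.3}$$

Suppose these quantities decay as powers of $n$, and take $e=t\{\boldsymbol v^{\mathrm T}\boldsymbol x-\phi(\boldsymbol z)\}$, where $|t|\le T$ and $\phi$ is a fixed smooth additive function. Then, for large $n$, every law in the mixture belongs to $\mathcal P_\rho$ and has

$$\boldsymbol\beta=\boldsymbol\beta_0+\sigma t\boldsymbol v/\sqrt n.\tag{A.4}$$

The next lemma shows that a change in $\theta$ cannot be told apart from a shift of the regression in the direction $u$.

**Lemma A.4.** *In either construction, assume (A.2). The total variation distance between $\bar P_{\theta,e}$ and $\bar P_{\theta',e'}$ tends to zero, uniformly over permitted $\theta,\theta'$ and over $e,e'$ bounded by a fixed constant, subject to*

$$e+\theta Tu=e'+\theta'Tu.$$

**Proof.** *Step 1: reduction to small groups.* We condition on cell labels, a device also used by Shen et al. (2020). A cell is a nonempty intersection of a slab and a box. For all signs, each cell has the same probability as under $f_0$. The labels of the $n$ observations are thus independent of the signs, and have the same law under both mixtures.

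Link two observations if they share a slab or, in Construction B, a box. Call the connected components *groups*. Distinct groups involve independent signs, so they are independent given the labels.

A given tree on $k+1$ observations consists of links with probability at most $(2B/J)^k$. Fix $k>1/\tau$. The probability that some group has more than $k$ members is $O\{n(n/J)^k\}=o(1)$, and we discard this event. The expected number of groups with at least two members is $O(n^{1-\tau})$.

Relative to $P_0$ conditioned on the labels, a group $A$ has density $\Lambda_A(\theta,e)=E_{\rm signs}(UV)$, where

$$U=\prod_{i\in A}\Big\{1+\frac{cW'(\boldsymbol Z_i)F(\boldsymbol Z_i^\flat)}{f_0(\boldsymbol Z_i)}\Big\}\{1+G(\boldsymbol Z_i)\xi_{ni}\},\qquad V=\prod_{i\in A}e^{R_i\mu_i-\mu_i^2/2}.$$

Squared Hellinger distance is subadditive over products and bounds squared total variation. It suffices to show that its expected sum over the groups tends to zero. Put $\mathcal E=\exp(2\sum_{i\in A}|R_i|)$. Under the reference law the $R_i$ are standard normal and independent of the covariates, so $\mathcal E$ has bounded moments. Also $\Lambda_A\ge(C\mathcal E)^{-1}$.

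*Step 2: groups with several members.* We claim that

$$|\Lambda_A(\theta,e)-\Lambda_A(\theta',e')|\le Cn^{-1/2}\mathcal E.\tag{A.5}$$

Replacing $e$ and $e'$ by zero causes an error of this order, so assume both are zero.

In Construction A the group lies in one slab. Write $U=U_0+\omega'U_1$ and $V=V_0+\omega V_1$, so that

$$\Lambda_A=U_0V_0+\theta U_1V_1.\tag{A.6}$$

Since $|U_1|\le Cc$ and $|V_1|\le Ca\mathcal E$, (A.5) follows from (A.2).

In Construction B we have $\omega=\theta\omega'$. Hence $\Lambda_A=\Phi(\theta a,b,c)$ for a smooth function $\Phi$, with $|\partial_a\partial_b\partial_c\Phi|\le C\mathcal E$ on $[-1,1]^3$. Reversing all the $\omega_j'$, or all the $\omega_j'$ and $\zeta_l$ together, shows that

$$\Phi(a,b,c)=\Phi(-a,b,-c)=\Phi(-a,-b,c).$$

The difference $\Phi(a,b,c)-\Phi(-a,b,c)$ is therefore odd in each of its three arguments. It is bounded by $Cabc\,\mathcal E$, which proves (A.5).

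Each group with several members thus contributes $O(1/n)$. Their expected total is $O(n^{-\tau})$.

*Step 3: single observations.* For one observation, first average $U$ over $\zeta$. Then (A.6) holds in both constructions, with $U_0=1+O(c^2)$ and $U_1=bc\,\psi u_n$. Here $\psi=\psi(Jz_1)$ and

$$u_n=\iota_1\xi_n+\iota_2\frac{[f_0h]_n(\boldsymbol z^\flat)}{f_0(\boldsymbol z)}\quad\text{in A},\qquad u_n=\frac{\chi(\boldsymbol z)\chi(\boldsymbol z^\flat)[f_0]_n(\boldsymbol z^\flat)\xi_n+[f_0h]_n(\boldsymbol z^\flat)}{f_0(\boldsymbol z)}\quad\text{in B}.$$

Since $K\ge2$, replacing $\boldsymbol z^\flat$ by $\boldsymbol z$ causes an error $O(L\log n/J)=o(1)$. The bounded functions $\psi^2$ and $\chi^2$ tend to one in measure. Hence $\psi^2u_n\to u$ in $L_2(P_0)$.

Taylor's formula gives

$$V_0=\cosh(a\psi R)e^{-a^2\psi^2/2}+n^{-1/2}eR+o(n^{-1/2})\mathcal E,\qquad V_1=a\psi R+o(a)\mathcal E.$$

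Consequently

$$\Lambda_A(\theta,e)=U_0\cosh(a\psi R)e^{-a^2\psi^2/2}+n^{-1/2}R(e+\theta T\psi^2u_n)+o(n^{-1/2})\mathcal E.$$

The first term does not depend on $(\theta,e)$. By hypothesis, the two densities differ by

$$n^{-1/2}RT(\theta-\theta')(\psi^2u_n-u)+o(n^{-1/2})\mathcal E.$$

Their squared Hellinger distance, averaged over the label, is $o(1/n)$. Summing this over all $n$ observations bounds the expected contribution of the single observations by $o(1)$. ∎

### A.3. Proof of Theorem 1

Recursion (2.4) is linear in the response. Hence $\widehat g=\widehat m_Y-\widehat{\boldsymbol m}_X^{\mathrm T}\boldsymbol\beta$ is its output for $V=g(\boldsymbol Z)+\varepsilon$, and

$$\widehat{\boldsymbol\beta}-\boldsymbol\beta=\widehat{\mathbf A}^{-1}n_0^{-1}\sum_i\widehat{\boldsymbol w}_i\{\varepsilon_i+(g-\widehat g)(\boldsymbol Z_i)\},\qquad\widehat{\mathbf A}=n_0^{-1}\sum_i\widehat{\boldsymbol w}_i\{\boldsymbol X_i-\widehat{\boldsymbol m}_X(\boldsymbol Z_i)\}^{\mathrm T}.$$

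By Lemma A.1, $\boldsymbol w_n$ and $r=g-\Pi_ng$ are bounded. The difference

$$\widehat{\boldsymbol w}-\boldsymbol w_n=(\delta_2-\delta_1)(\widehat\Gamma-\Gamma)-\delta_2(\check{\boldsymbol m}_X-\Pi_n\Gamma)$$

is a function of $\boldsymbol z$. Since $\eta J\asymp\log^{-4}n$, Lemmas A.1 and A.3 give

$$\|\widehat{\boldsymbol w}-\boldsymbol w_n\|_2+\|\widehat{\boldsymbol m}_X-\Pi_n\Gamma\|_2=O_P(\log^{-2}n).\tag{A.7}$$

Conditioning on the auxiliary samples, we obtain

$$\widehat{\mathbf A}=E\{\boldsymbol w_n(\boldsymbol X-\Pi_n\Gamma)^{\mathrm T}\}+o_P(1)=\mathbf I_n+o_P(1),\qquad n^{-1/2}\sum_i(\widehat{\boldsymbol w}_i-\boldsymbol w_{ni})\varepsilon_i=o_P(1).$$

It remains to show that $n_0^{-1/2}\sum_i\widehat{\boldsymbol w}_i(g-\widehat g)(\boldsymbol Z_i)=o_P(1)$. Split $g-\widehat g=r+(\Pi_ng-\widehat g)$.

First consider the conditional variance. The term $r$ contributes at most $C(\|r\|_2^2+\|\widehat{\boldsymbol w}-\boldsymbol w_n\|_2^2)$. The functions $\widehat g$ and $\widehat{\boldsymbol w}$ come from independent samples, so the pointwise bound in Lemma A.1 shows that the other term contributes $O_P(\eta J)$. Both contributions tend to zero.

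The conditional mean is $\sqrt{n_0}\langle\boldsymbol u,g-\widehat g\rangle$, where $\boldsymbol u=\delta_1(\Gamma-\widehat\Gamma)+\delta_2(\widehat\Gamma-\check{\boldsymbol m}_X)$. Since $\Pi_n\boldsymbol u=\Pi_n(\widehat{\boldsymbol w}-\boldsymbol w_n)$, Lemma A.1 and (A.7) give

$$\sqrt n\langle\boldsymbol u,\Pi_ng-\widehat g\rangle=O_P(\sqrt{n\eta}\,\log^{-2}n)=o_P(1).$$

For the remaining term, note that $\langle\check{\boldsymbol m}_X,r\rangle=\mathbf 0$ and apply Lemma A.2 in each of three cases.

(a) If $\delta_1=\delta_2=1$, then $\langle\boldsymbol u,r\rangle=\langle\Gamma,r\rangle=O(J^{-p'-q'}+J^{-p'-\gamma'})$.

(b) If $\delta_1=0$ and $\delta_2=1$, then $q<1/2$, so $\widehat\Gamma=Q\widehat\Gamma$. Hence $\langle\boldsymbol u,r\rangle=\langle\widehat\Gamma,r\rangle=O(J^{-p'-\gamma'})$.

(c) If $\delta_1=1$ and $\delta_2=0$, Lemma A.3 gives

$$\langle\boldsymbol u,r\rangle=\langle\Gamma-\bar\Gamma,r\rangle-\langle N,r\rangle=O_P\big(J^{-p'-q'}+J^{-p'-\gamma'-q/K}+J^{-p'}n_1^{-1/2}\big).$$

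Capping indices at one preserves the inequalities $\kappa_j>1/2$, and $J\asymp n/\log^7n$. Each bound is therefore $o_P(n^{-1/2})$. Including the $2n_1=o(n)$ auxiliary observations in the leading sum changes it by $o_P(1)$, and the expansion follows.

At a fixed law, step functions approximate each component of $\Pi\Gamma$ in $L_2$, so $\boldsymbol w_n\to\boldsymbol w$ in $L_2$. The central limit theorem completes the proof. ∎

### A.4. Proof of Theorem 2

We show that, for all $\rho,T>0$ and all $\boldsymbol v$ with $\boldsymbol\alpha^{\mathrm T}\boldsymbol v=1$,

$$\liminf_{n\to\infty}R_n(\rho,4\sigma^2T^2)\ge\frac{\sigma^2}{\boldsymbol v^{\mathrm T}\mathbf I_*\boldsymbol v+\pi^2/T^2}.\tag{A.8}$$

Given an estimator, let $\widetilde t$ be $\sqrt n\,\boldsymbol\alpha^{\mathrm T}(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)/\sigma$ truncated to $[-T,T]$. Under (A.4), the loss in (A.8) is at least $\sigma^2(\widetilde t-t)^2$.

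*Case 1: $p+\gamma+q/K<1/2$.* Here $\mathbf I_*=\mathbf 0$. Use Construction B with $3\tau=1/2-p-\gamma-q/K$ and

$$a=n^{-p-\tau},\qquad b=n^{-q/K-\tau},\qquad c=Tn^{-\gamma-\tau}.$$

Then (A.2) holds and the quantities in (A.3) are $O(n^{-\tau/2})$. Since $u=\boldsymbol v^{\mathrm T}\boldsymbol x$, the mixtures $\bar P_{-1,Tu}$ and $\bar P_{1,-Tu}$ are supported on $\mathcal P_\rho$, with $t=T$ and $t=-T$ respectively. Their distance tends to zero by Lemma A.4. The inequality $(\widetilde t-T)^2+(\widetilde t+T)^2\ge2T^2$ then gives the lower bound $\sigma^2T^2$, which implies (A.8).

*Case 2: $p+\gamma+q/K\ge1/2$.* Now $\delta_1=0$ implies $p+q<1/2$. Use Construction A with $\iota_j=1-\delta_j$.

Suppose first that $\iota_1+\iota_2>0$. Put $s=\max(\iota_1q,\iota_2\gamma)$ and $2\tau=1/2-p-s>0$, and take $a=n^{-p-\tau}$ and $c=Tn^{-s-\tau}$. Again (A.2) holds and the quantities in (A.3) are $O(n^{-\tau/2})$. For a smooth additive $\phi$, let

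$$e_t=t(\boldsymbol v^{\mathrm T}\boldsymbol x-\phi),\qquad w_\phi=\boldsymbol v^{\mathrm T}\boldsymbol x-\phi-u=\delta_1\xi+\delta_2h-\phi.$$

The mixture $\bar P_{-t/T,e_t}$ is supported on laws in $\mathcal P_\rho$ that satisfy (A.4). By Lemma A.4, its distance from $\bar P_{0,tw_\phi}$ tends to zero uniformly in $|t|\le T$. The loss is bounded, so we may work with the latter family. If $\iota_1=\iota_2=0$, take $a=c=0$, and the two families coincide.

Under $\bar P_{0,tw_\phi}$, reveal all the signs; this cannot increase the Bayes risk. The joint law of signs and covariates is free of $t$. Given them, the variables $R_i-aW(\boldsymbol Z_i)$ are independent $N(tw_{\phi i}/\sqrt n,1)$. The covariate density ratio tends uniformly to one, so the Fisher information for $t$ is $\mathcal I=E_0w_\phi^2+o(1)$.

By the van Trees inequality (Gill and Levit (1995)), the quadratic Bayes risk under the prior density $T^{-1}\cos^2\{\pi t/(2T)\}$ is at least $(\mathcal I+\pi^2/T^2)^{-1}$. Let $n\to\infty$, and then let $\phi\to\delta_2\Pi h$ in $L_2(f_0)$. Since $E_0w_\phi^2\to\boldsymbol v^{\mathrm T}\mathbf I_*\boldsymbol v$, (A.8) follows.

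*Part (I).* Take $\boldsymbol v=\mathbf I_*^{-1}\boldsymbol\alpha/(\boldsymbol\alpha^{\mathrm T}\mathbf I_*^{-1}\boldsymbol\alpha)$ and let $T\to\infty$ to get the lower bound.

For the upper bound, the quadratic forms of $\mathbf D$ and $\mathbf D+\boldsymbol\Delta$ are minimal mean squared prediction errors over fixed function spaces. On $\mathcal P_\rho$ they change by factors between $1-\rho$ and $1+\rho$. Thus $\mathbf I_*(P)\to\mathbf I_*(P_0)$ uniformly as $\rho\downarrow0$. The loss $\min(x^2,M)$ is bounded and Lipschitz, so the remainder in Theorem 1 is negligible. The leading term has variance $\sigma^2\boldsymbol\alpha^{\mathrm T}\mathbf I_n^{-1}\boldsymbol\alpha\le\sigma^2\boldsymbol\alpha^{\mathrm T}\mathbf I_*(P)^{-1}\boldsymbol\alpha$, which gives the upper bound.

*Part (II).* Choose $\boldsymbol v$ with $\mathbf I_*\boldsymbol v=\mathbf 0$ and $\boldsymbol\alpha^{\mathrm T}\boldsymbol v=1$. Then (A.8) gives $\liminf_nR_n(\rho,M)\ge M/(4\pi^2)$ for every $M$. Uniform root-$n$ consistency would imply $\limsup_nR_n(\rho,M)=o(M)$ as $M\to\infty$, a contradiction. ∎

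### A.5. Proof of Theorem 3

Use Construction A. If $q<1/4$, take $(\iota_1,\iota_2)=(1,0)$, $s=q$, and any $\boldsymbol v\ne\mathbf 0$. Otherwise take $(\iota_1,\iota_2)=(0,1)$, $s=\gamma$, and $\boldsymbol v$ with $\boldsymbol\Delta\boldsymbol v\ne\mathbf 0$. Choose $\tau>0$ with $(1+\tau)\max(p,s)<1/4$, and put

$$a=n^{-1/4}/\log n,\qquad c=Tn^{-1/4}\log n.$$

By (A.3), $\bar P_{1,0}$ is a mixture of laws in $\mathcal P_\rho$, all with $\boldsymbol\beta=\boldsymbol\beta_0$. By Lemma A.4, its distance from $\bar P_{0,Tu}$ tends to zero.

Let $P_T$ be the law obtained from $P_0$ by adding $Tu/\sqrt n$ to $R$. Compare $\bar P_{0,Tu}$ with $P_T^n$ group by group, using (A.6) with $\theta=0$. The factor $V_0$ is even in $a$, so it differs from its value at $a=0$ by $O(a^2)\mathcal E$. The factor $U_0$ is $1+O(c^2)$, and equals one for a single observation because $\iota_1\iota_2=0$. The expected sum of squared Hellinger distances is therefore $O(na^4+n^{1-\tau}c^4)=o(1)$.

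Thus $\bar P_{1,0}$ and $P_T^n$ are asymptotically indistinguishable. Under $P_T^n$, Le Cam's third lemma shows that $\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)$ is asymptotically normal, with covariance free of $T$ and mean

$$\sigma T(\mathbf D+\boldsymbol\Delta)^{-1}E_0\{(\boldsymbol X-\Pi\Gamma_0)u\}.$$

The expectation is $\mathbf D\boldsymbol v$ in the first case and $\boldsymbol\Delta\boldsymbol v$ in the second, and so is nonzero. Letting $T\to\infty$ proves the theorem. ∎

### A.6. Proof of Corollary 1

By (A.7), $\widehat{\mathbf I}\to\mathbf I_*$ in probability. Subject to $\boldsymbol b_2=\mathbf 0$, the quadratic part of (2.6) is minimized at

$$\widehat{\boldsymbol b}_1=\widehat{\boldsymbol\beta}_1+(\widehat{\mathbf I}_{11})^{-1}\widehat{\mathbf I}_{12}\widehat{\boldsymbol\beta}_2.$$

Theorem 1 gives the stated limit for this vector. With probability tending to one, the penalty on $\boldsymbol b_1$ is constant near $\widehat{\boldsymbol b}_1$. The gradient of the quadratic part in $\boldsymbol b_2$ is $O_P(n^{-1/2})=o_P(\lambda_n)$, while $p'_{\lambda_n}(0+)=\lambda_n$. Hence $(\widehat{\boldsymbol b}_1,\mathbf 0)$ is a local minimizer.

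For the last assertion, take $\boldsymbol v_2=\mathbf 0$ in (A.8), which keeps every prior inside the submodel and gives the lower bound. The expansion in Theorem 1 and the convergence $\widehat{\mathbf I}-\mathbf I_n\to\mathbf 0$ are uniform. So the displayed $\widehat{\boldsymbol b}_1$ attains the bound, by the argument for Theorem 2(I). ∎
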